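# Minimax inventory for learning transfer prices in a static firm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager coordinates the divisions of a firm with $d$ commodities by announcing transfer prices and observing the reactions. The revenue and cost functions are fixed, unknown, and strongly concave and convex, respectively. We study the inventory, that is, the difference between supply and demand accumulated over $T$ rounds. Suppose that the one-round difference is at most $M$ in the $\ell_1$ norm, the equilibrium prices are bounded by a known number $R$, and the dual function is $\kappa$-smooth. If $Q=\kappa R/M\ge 1/d$, the minimax $\ell_1$ inventory is of order $M\min\{T,\sqrt{dQ},d\}$. When quantities and prices are measured in the Euclidean norm, the order is $M\min\{\sqrt T,Q^{1/3}\}$, provided that $Q\ge1$ and $d\ge\min\{T,Q^{2/3}\}$. The lower bounds hold for all randomized pricing rules. They are attained by deterministic rules whose total profit loss is at most $R$ times the same bounds. One of these rules keeps the inventory within $O(dM)$ in any prescribed norm, whatever $T$ and $\kappa$ are.

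## 1 Introduction

Transfer prices let a firm coordinate divisions that maximize their own profits [10]. A manager who does not know the revenues and costs has to find these prices by trial. Each wrong price leaves a surplus to be stored or a shortage to be covered from stock. The size of the warehouse therefore limits the manager's ability to learn.

Rokhlin and Ougolnitsky [16] proposed to update the prices by the SOLO FTRL algorithm [15]. For i.i.d. revenue and cost functions they obtained bounds of order $T^{-1/4}$ for the average regret and for the average difference between supply and demand [16, Theorem 4]. They left inventory as a topic for further study. We determine how far these two bounds can be improved simultaneously for a static firm. Static firms belong to the i.i.d. model, so our lower bounds apply to that model too. Our upper bounds concern static firms only.

The exponent of $T$ is not the main issue. Yu and Neely [19] showed that the dual gradient method, tuned to the smoothness parameter $\kappa$, has average errors of order $T^{-1}$. Its inventory is thus bounded, but the bound is proportional to $\kappa$ and becomes useless for nearly linear revenues or costs. For one commodity, Jalota, Sun and Azizan [11] obtained bounded cumulative errors by bisection, also with constants depending on strong convexity. We show that the optimal dependence on $\kappa$ is much weaker. In the Euclidean norm and with sufficiently many commodities it is a cube root. For a fixed number of commodities it can be removed altogether.

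The last statement is related to the Steinitz lemma: vectors of norm at most one in $\mathbb R^d$ with zero sum can be ordered so that all partial sums have norm at most $d$ [6]. Our manager does not know the vectors, and every vector that is examined enters the sum. The classical bounds for herding depend on an interior margin (see [1]), while the bounds of [9] use a known finite set of vectors. Accuracy certificates [14] combine oracle answers with weights chosen afterwards, whereas here each answer has weight one. Low-regret cutting-plane methods [5] now have horizon-independent Euclidean regret $O(d)$ [3] and even $O(\sqrt d)$ [7] (see also [17]). Their regret is measured against points consistent with all cuts, and it does not control the sum of the answers.

Section 2 describes the model and shows that some knowledge of the price scale is necessary. Section 3 contains the lower bound (Theorem 1). In Section 4 we match its curvature-dependent terms by an accelerated form of SOLO FTRL (Theorem 2). In Section 5 we construct a rule that cancels the inventory by repeating old prices (Theorem 3). The resulting minimax orders are collected in Theorem 4.

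## 2 Static problem

We use the model of [16]. There are $m$ sales divisions with revenues $f_i:X_i\to\mathbb R_+$ and $n$ production divisions with costs $g_i:Y_i\to\mathbb R_+$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

**Assumption 1.** For some $\varepsilon,c>0$, each set $X_i$, $Y_i$ is convex and compact, contains $[0,\varepsilon]^d$, and is contained in $[0,c]^d$.

**Assumption 2.** With respect to $\|\cdot\|$, each $f_i$ is $\sigma_i'$-strongly concave and each $g_i$ is $\sigma_i''$-strongly convex. All these functions are coordinatewise non-decreasing and vanish at zero.

**Assumption 3.** All $f_i$, $g_i$ are Lipschitz.

The profit of a plan $z=(x,y)$ is $F(z)=\sum_i f_i(x_i)-\sum_i g_i(y_i)$. Let $F^*$ be its maximum subject to $\sum_i x_i=\sum_i y_i$. A price vector $\lambda\in\mathbb R^d$ stimulates the plan $\widetilde z(\lambda)$ with components
$$\widetilde x_i(\lambda)=\arg\max_{x\in X_i}\,(f_i(x)-\langle\lambda,x\rangle),\qquad \widetilde y_i(\lambda)=\arg\max_{y\in Y_i}\,(\langle\lambda,y\rangle-g_i(y)).$$
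The imbalance and the dual function are
$$\Delta(\lambda)=\sum_i\widetilde y_i(\lambda)-\sum_i\widetilde x_i(\lambda),\qquad G(\lambda)=F(\widetilde z(\lambda))+\langle\lambda,\Delta(\lambda)\rangle .$$

We need the following standard facts (see [2] and [16, Section 2]). The function $G$ is convex and $\nabla G=\Delta$. It has a minimum point $\lambda^*$, called an equilibrium price vector, and $G(\lambda^*)=F^*$. If
$$\sum_i 1/\sigma_i'+\sum_i 1/\sigma_i''\le\kappa, \tag{1}$$
then $\Delta$ is $\kappa$-Lipschitz and
$$G(\lambda')\ge G(\lambda)+\langle\Delta(\lambda),\lambda'-\lambda\rangle+\frac1{2\kappa}\|\Delta(\lambda')-\Delta(\lambda)\|^2. \tag{2}$$

Fix a norm $|\cdot|$ for quantities, and measure prices in the dual norm $|\cdot|_*$. We consider firms such that
$$|\Delta(\lambda)|\le M\ \text{ for all }\lambda,\qquad |\lambda^*|_*\le R\ \text{ for some equilibrium price vector }\lambda^*. \tag{3}$$
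Let $\mathcal F_p$ be the class of firms satisfying Assumptions 1–3, (1) and (3) for the $\ell_p$ norm. The constant $\varepsilon$ may vary within the class. For $p=1$ we count the total number of stored or missing units, and $R$ bounds the price of each commodity. The parameter
$$Q=\kappa R/M$$
does not depend on the units of quantity and money.

A *pricing rule* selects $\lambda_t\in\mathbb R^d$ as a measurable function of the past reactions of all divisions and, possibly, of a random seed. Put $\Delta_t=\Delta(\lambda_t)$. The inventory and the regret are
$$S_T=\sum_{t=1}^T\Delta_t,\qquad \mathscr R_T=\sum_{t=1}^T\big(F^*-F(\widetilde z(\lambda_t))\big).$$
The averages estimated in [16, Theorem 4] are $S_T/T$ and $\mathscr R_T/T$.

Let $D_t=G(\lambda^*)-G(\lambda_t)+\langle\Delta_t,\lambda_t-\lambda^*\rangle$. Then
$$0\le D_t\le\langle\Delta_t,\lambda_t-\lambda^*\rangle,\qquad \mathscr R_T=\sum_{t=1}^TD_t+\langle\lambda^*,S_T\rangle . \tag{4}$$
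Hence one quantity controls both criteria:
$$\mathcal E_T:=|S_T|+\frac1R\sum_{t=1}^TD_t,\qquad |S_T|\le\mathcal E_T,\qquad |\mathscr R_T|\le R\,\mathcal E_T. \tag{5}$$
We will bound $|S_T|$ from below and $\mathcal E_T$ from above.

Unlike the algorithm of [16], our rules use the number $R$. The next example shows that some information of this kind is needed.

**Example.** Let $d=m=n=1$, $X=Y=[0,1]$, $f(x)=h(3x-x^2/2)$ and $g(y)=h(y+y^2/2)$. For every $h>0$ we can take $M=1$, $R=2h$, $\kappa=2/h$, so that $Q=4$. All prices $\lambda\le h$ give the reactions $x=1$, $y=0$. Take a rule that does not depend on $h$ and feed it these reactions. For large $h$ its first $T$ prices are at most $h$ with probability at least $1/2$. For such a firm $\mathsf E|S_T|\ge T/2$.

## 3 Lower bound

The dual functions of our hard firms are variants of the smoothed maximum used by Guzmán and Nemirovski [8]. Two additional features are needed. First, apart from a negligible amount, no commodity can be both produced and sold, so errors are irreversible. Second, the unit costs and values are random, which prevents even a randomized rule from testing many commodities at once.

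**Theorem 1.** *Fix $T\ge1$ and a randomized pricing rule, which may depend on $d,M,R,\kappa,T$.*

*(i) If $dQ\ge1$, then for some firm in $\mathcal F_1$ with $m=n=1$,*
$$\mathsf E\|S_T\|_1\ge\frac M{2000}\min\{T,\sqrt{dQ},d\}.$$

*(ii) If $Q\ge1$, then for some firm in $\mathcal F_2$ with $m=n=1$,*
$$\mathsf E\|S_T\|\ge\frac M{2000}\min\{\sqrt T,Q^{1/3},\sqrt d\}.$$

*Proof.* (1) *Construction.* Choose the unit of quantity so that $M=3$. In cases (i) and (ii), respectively, put
$$k=d,\quad N=\min\{d,\sqrt{dQ}/2\},\quad h=R/5;$$
$$k=\lfloor\min\{T,Q^{2/3},d\}\rfloor,\quad N=k/2,\quad h=R/(5\sqrt k).$$
Let $b=N^2/k$ and $\sigma=h/b$. In both cases $1/2\le N\le k$ and $2/\sigma\le2.5\,Q/R\le\kappa$. Take $\varepsilon>0$ with $\sigma\varepsilon\sqrt d\le h$ and $\varepsilon dT\le10^{-3}$.

Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[h,2h]\cup[3h,4h]$. Put $I=\{i:\theta_i\ge3h\}$ and $J=\{i:\theta_i\le2h\}$. For an index set $H$ let
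$$P(H)=\Big\{\xi\in[0,b]^d:\ \sum_i\xi_i\le1,\ \ \xi_i=0\text{ for }i\notin H\Big\}.$$
Take $X=[0,\varepsilon]^d+P(I)$ and $Y=[0,\varepsilon]^d+P(J)$. Writing $x_i'=\min\{x_i,\varepsilon\}$, $x_i''=x_i-x_i'$, and likewise for $y$, define
$$f(x)=\sum_{i=1}^d\Big(6hx_i'-\frac\sigma2(x_i')^2\Big)+\sum_{i\in I}\Big(\theta_ix_i''-\frac\sigma2(x_i'')^2\Big),$$
$$g(y)=\sum_{i=1}^d\frac\sigma2(y_i')^2+\sum_{i\in J}\Big(\theta_iy_i''+\frac\sigma2(y_i'')^2\Big).$$
The marginal revenue of a commodity lies in $[5h,6h]$ below the level $\varepsilon$ and in $[2h,4h]$ above it. The marginal cost lies in $[0,h]$ and $[h,3h]$, respectively. So Assumptions 1–3 hold with $\sigma'=\sigma''=\sigma$.

The same comparison shows that the first $\varepsilon$ units are always the most profitable ones. Each division can therefore optimize the two parts of its plan separately:
$$\widetilde x(\lambda)=x^0(\lambda)+\xi(\lambda),\qquad \widetilde y(\lambda)=y^0(\lambda)+\eta(\lambda).$$
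Here $x^0,y^0\in[0,\varepsilon]^d$ do not depend on $\theta$, while $\xi\in P(I)$ and $\eta\in P(J)$.

Define the *margin* of commodity $i$ by $s_i=\theta_i-\lambda_i$ for $i\in I$ and $s_i=\lambda_i-\theta_i$ for $i\in J$. The optimality conditions give
$$\xi_i=\min\{b,(s_i-\nu)^+/\sigma\},\qquad i\in I, \tag{6}$$
where $\nu\ge0$, and $\nu=0$ if $\|\xi\|_1<1$. The same formula holds for $\eta$ and $J$, with another multiplier.

We have $\|\Delta\|_p\le2+\varepsilon d\le3$. The vector with components $4h$ on $I$ and $\sigma\varepsilon$ elsewhere is an equilibrium price vector, since it gives $\widetilde x=\widetilde y=(\varepsilon,\dots,\varepsilon)$. Its $\ell_\infty$ norm is at most $4h$, and its Euclidean norm is at most $5h\sqrt k$. Thus the firm belongs to the required class for every $\theta$.

For every fixed $\lambda$ and $i\le k$,
$$\mathsf P(s_i\ge h/2)\ge1/2. \tag{7}$$
Indeed, this event contains $\{i\in J\}$ if $\lambda_i\ge2.5h$, and it contains $\{i\in I\}$ otherwise.

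(2) *Removal of one commodity.* Put $\omega_t=\|\xi(\lambda_t)\|_1+\|\eta(\lambda_t)\|_1$, and let $\tau$ be the first round with $\omega_t<1$. Say that $i$ is *used* in round $t$ if $\xi_i(\lambda_t)+\eta_i(\lambda_t)>0$. Fix an integer $L\ge1$, and let $\pi_i$ be the probability that $i$ is used in the first $L$ rounds.

Consider also the *$i$-th auxiliary run*, in which the seed is the same but $i$ belongs to neither $I$ nor $J$. This run is independent of $\theta_i$. Let $\tau_i$ be its analogue of $\tau$. As long as $i$ is not used, both runs have the same reactions, and hence the same next price. Therefore
$$\mathsf P(\tau\le L)\le\mathsf P(\tau_i\le L)+\pi_i .$$

Condition on the seed and on $(\theta_j)_{j\ne i}$, and suppose that $\tau_i\le L$. By (7), with probability at least $1/2$ commodity $i$ has a positive margin at the auxiliary price of round $\tau_i$. In this case it is used in the true run not later than round $\tau_i$. Otherwise the runs would coincide through that round, both multipliers would vanish in it, and (6) would give a contradiction. Thus $\pi_i\ge\mathsf P(\tau_i\le L)/2$, and
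$$\mathsf P(\tau\le L)\le3\pi_i,\qquad i=1,\dots,k. \tag{8}$$

(3) *The number of new commodities.* Assume that $N\ge1$ and put $r=\lfloor k/N\rfloor+1\le2k/N$. Fix a round $t$ and one division. Order its commodities by decreasing margin.

Suppose that $i$ is used but is not among the first $r$ commodities. Let $s_{(r)}$ be the $r$-th largest margin; deleting $i$ does not change it. We claim that
$$s_{(r)}-h/N<s_i\le s_{(r)}. \tag{9}$$
Indeed, $s_i>\nu$. If the left inequality failed, then by (6) each of the first $r$ commodities would have quantity at least $\min\{b,h/(N\sigma)\}=N/k$. Their total would exceed $1$.

If $i$ is used for the first time, then $\lambda_t$ is the price of the $i$-th auxiliary run. So (9) puts $\theta_i$ in an interval of length $h/N$ determined by the seed and $(\theta_j)_{j\ne i}$. This has probability at most $1/(2N)$. Summing over commodities, divisions and rounds, we get
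$$\sum_{i=1}^k\pi_i\le2L\Big(r+\frac k{2N}\Big)\le\frac{5Lk}N .$$
Together with (8) this gives $\mathsf P(\tau\le L)\le15L/N$.

(4) *The inventory.* We show that
$$\mathsf E\sum_{t=1}^T\omega_t\ge\frac{\min\{T,N\}}{120}. \tag{10}$$
If $N\ge30$, take $L=\min\{T,\lfloor N/30\rfloor\}$. Then $\mathsf P(\tau>L)\ge1/2$, and (10) follows.

If $1/2\le N<30$, the first round suffices. By (7) and independence, with probability at least $1/2$ at least $k/2$ margins are at least $h/2$. On this event either $\omega_1\ge1$, or (6) gives $\omega_1\ge kb/4=N^2/4$. Hence $\mathsf E\omega_1\ge\min\{1/2,N^2/8\}\ge N/60$.

Put $\Sigma=\sum_{t\le T}(\eta(\lambda_t)-\xi(\lambda_t))$. Since $I$ and $J$ are disjoint, $\|\Sigma\|_1=\sum_t\omega_t$. Also $\|\Sigma\|\ge\|\Sigma\|_1/\sqrt k$. Let $Z\ge1$ be the minimum appearing in the assertion. In both cases (10) gives $\mathsf E\|\Sigma\|_p\ge Z/340$. Finally, $\|S_T-\Sigma\|_p\le\varepsilon dT\le10^{-3}$, so $\mathsf E\|S_T\|_p\ge3Z/2000$. This expectation includes $\theta$, and hence the bound holds for some fixed $\theta$. $\square$

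## 4 Accelerated SOLO FTRL algorithm

We combine the scale-free regularizer of [15] with optimistic steps and weighted averaging. This acceleration scheme and the argument leading to (14) follow [4, 12]. The additional observation is that the scheme also controls the *unweighted* sum of all reactions, at the order given by Theorem 1.

Let $|\cdot|$ be the $\ell_p$ norm, $p\in\{1,2\}$. Put $\Lambda=\{u:|u|_*\le2R\}$ and $\rho=\max_{u\in\Lambda}\|u\|$. Thus $\rho=2R\sqrt d$ for $p=1$ and $\rho=2R$ for $p=2$. With $\Delta_0=0$, let
$$\alpha_t=\frac{t(t+1)}2,\qquad W_t=\sum_{s=1}^ts\Delta_s,\qquad \beta_t=\Big(\sum_{s=1}^ts^2\|\Delta_s-\Delta_{s-1}\|^2\Big)^{1/2}.$$
Starting from $u_1=0$, define
$$u_t\in\arg\min_{u\in\Lambda}\Big(\langle W_{t-1}+t\Delta_{t-1},u\rangle+\frac{\beta_{t-1}}{2\rho}\|u\|^2\Big),\qquad \lambda_t=\frac1{\alpha_t}\sum_{s=1}^tsu_s. \tag{11}$$
This rule does not use $\kappa$, $M$ or $T$.

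Put $e_t=t(\Delta_t-\Delta_{t-1})$ and $\psi_t=\min_{u\in\Lambda}\big(\langle W_t,u\rangle+\beta_t\|u\|^2/(2\rho)\big)$. The optimality of $u_t$ and the inequality $\beta_t\ge\beta_{t-1}$ imply that
$$\psi_t\ge\psi_{t-1}+t\langle\Delta_t,u_t\rangle+\min_{u\in\Lambda}\Big(\langle e_t,u-u_t\rangle+\frac{\beta_{t-1}}{2\rho}\|u-u_t\|^2\Big).$$
The last minimum is zero if $e_t=0$. Otherwise it is at least
$$-\rho\min\Big\{\frac{\|e_t\|^2}{2\beta_{t-1}},\,2\|e_t\|\Big\}\ge-\frac{3\rho\|e_t\|^2}{2\beta_{t-1}+\|e_t\|}\ge-3\rho(\beta_t-\beta_{t-1}).$$
Since $\psi_0=0$ and $\psi_T\le\langle W_T,u\rangle+\rho\beta_T/2$, summation gives
$$\sum_{t=1}^Tt\langle\Delta_t,u_t-u\rangle\le3.5\,\rho\beta_T,\qquad u\in\Lambda. \tag{12}$$

Let $\gamma_t=G(\lambda_t)-G(\lambda^*)\ge0$, so that $\gamma_t+D_t=\langle\Delta_t,\lambda_t-\lambda^*\rangle$. We have $t(\lambda_t-u_t)=\alpha_{t-1}(\lambda_{t-1}-\lambda_t)$, where terms containing $\alpha_0=0$ are omitted. Using (2), we obtain
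$$\alpha_t\gamma_t-\alpha_{t-1}\gamma_{t-1}+tD_t+\frac{\alpha_{t-1}}{2\kappa}\|\Delta_t-\Delta_{t-1}\|^2\le t\langle\Delta_t,u_t-\lambda^*\rangle. \tag{13}$$
Sum these inequalities and note that $\alpha_{t-1}\ge t^2/4$ for $t\ge2$. Apply (12) with $u=\lambda^*-v$, where $|v|_*=R$ and $\langle W_T,v\rangle=R|W_T|$. This yields
$$U_T:=\sum_{t=1}^TtD_t+R|W_T|\le3.5\,\rho\beta_T-\frac{\beta_T^2-\|\Delta_1\|^2}{8\kappa}. \tag{14}$$

Here $\|\Delta_1\|=\|\Delta(0)-\Delta(\lambda^*)\|\le\kappa\rho/2$. Maximizing the right-hand side over $\beta_T$, we get $U_T\le25\kappa\rho^2$.

There are also bounds without $\kappa$. For $p=2$ we have $\|\Delta_1\|\le\beta_T\le2MT^{3/2}$, and (14) gives $U_T\le14RMT^{3/2}$. For $p=1$ we have $D_t\le3RM$ by (4), and hence $U_T\le4RMT^2$. Putting $N_1=\sqrt{dQ}$ and $N_2=Q^{2/3}$, we conclude that
$$U_t\le100RM\min\{t,N_p\}^{1+1/p},\qquad t\ge1 .$$

It remains to remove the weights. Summation by parts gives
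$$S_T=\frac{W_T}T+\sum_{t<T}\frac{W_t}{t(t+1)},$$
and the same identity relates the unweighted and weighted sums of $D_t$. Therefore
$$R\,\mathcal E_T\le\frac{U_T}T+\sum_{t<T}\frac{U_t}{t(t+1)}\le100RM\Big(\min\{T,N_p\}^{1/p}+\int_0^T\frac{\min\{x,N_p\}^{1+1/p}}{x^2}\,dx\Big).$$
The integral is at most $(p+1)\min\{T,N_p\}^{1/p}$. We have proved the following.

**Theorem 2.** *For all $T\ge1$ the rule (11) satisfies*
$$\mathcal E_T\le400M\min\{T,\sqrt{dQ}\}\ \text{ on }\mathcal F_1,\qquad \mathcal E_T\le400M\min\{\sqrt T,Q^{1/3}\}\ \text{ on }\mathcal F_2 .$$

## 5 Algorithm with repeated prices

In a static firm an old price reproduces the old reaction. We use this to alternate *trials* of new prices with *repetitions* of old ones, which cancel the inventory created by the trials.

The trials come from a cutting-plane method. It combines inscribed ellipsoids [18] with the idea of inflating the localization set at several scales [13]. We make the ellipsoids of all scales share one center, and add a linear term that gives greater weight to cuts in thin directions.

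The norm $|\cdot|$ is now arbitrary. Choose the unit of money so that $R=1/2$, and let $\mathbb B=\{u:|u|_*\le1\}$. For a positive definite matrix $A$ put $E(\mu,A)=\{\mu+A^{1/2}y:\|y\|\le1\}$. This ellipsoid lies in a compact convex set $C$ if and only if
$$\sqrt{y^\top Ay}\le\max_{u\in C}\langle y,u-\mu\rangle\quad\text{for all }y. \tag{15}$$

**Lemma 1.** *Let $E(\mu,A)$ and $E(\mu',A')$ lie in a compact convex set $C$. For $v\ne0$ put*
$$w=\sqrt{v^\top Av},\qquad w'=\sqrt{v^\top A'v},\qquad \zeta=\max\{|w-w'|,|\langle v,\mu-\mu'\rangle|\}.$$
*Then $C$ contains an ellipsoid $E((\mu+\mu')/2,A'')$ with*
$$\ln\det A''\ge\frac{\ln\det A+\ln\det A'}2+\ln\Big(1+\frac{\zeta^2}{8ww'}\Big).$$

*Proof.* After a linear change of variables, $A$ is the identity and $A'=\Gamma^2$ with a positive diagonal matrix $\Gamma$. Put
$$A''=\tfrac34\Gamma+\tfrac18\big(A+A'+(\mu-\mu')(\mu-\mu')^\top\big).$$
Fix $y$, and let $s,s'$ be the right-hand sides of (15) for $\mu,\mu'$. By the Cauchy–Schwarz inequality, $y^\top\Gamma y\le\sqrt{y^\top Ay}\sqrt{y^\top A'y}\le ss'$. Hence
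$$y^\top A''y\le\tfrac34ss'+\tfrac18\big(s^2+s'^2+(s-s')^2\big)=\Big(\frac{s+s'}2\Big)^2,$$
which proves the inclusion. Since $A+A'\succeq2\Gamma$, we have $A''\succeq\Gamma$. Using $v^\top\Gamma v\le ww'$, we get
$$\frac{\det A''}{\det\Gamma}\ge\frac{v^\top A''v}{v^\top\Gamma v}\ge\frac34+\frac{w^2+w'^2+\langle v,\mu-\mu'\rangle^2}{8ww'}\ge1+\frac{\zeta^2}{8ww'}.\qquad\square$$

Let $\delta_j=16^{-j}$. For a compact convex set $K\subset\mathbb B$ and $\mu\in K$ define
$$V_j(K,\mu)=\max\{\ln\det A:E(\mu,A)\subset K+\delta_j\mathbb B\},\qquad V(K,\mu)=\sum_{j=0}^\infty2^{-j}V_j(K,\mu).$$
Let $c_0$ be the largest value of $\ln\det A$ for an ellipsoid in $\mathbb B$; by symmetry it is attained with center zero. The inclusions $\mu+\delta_j\mathbb B\subset K+\delta_j\mathbb B\subset2\mathbb B$ give
$$2d\ln\delta_j\le V_j-c_0\le2d\ln2 .$$
Thus the series converges uniformly, and any two values of $V$ differ by at most $20d\ln2$. The function $V$ is non-decreasing in $K$. It is upper semicontinuous in $\mu$ by compactness and midpoint concave by Lemma 1, hence concave.

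Put $K_1=\mathbb B$. The $k$-th trial price is
$$\mu_k\in\arg\max_{\mu\in K_k}\Phi_k(\mu),\qquad \Phi_k(\mu)=V(K_k,\mu)+\sum_{s<k}a_s\langle v_s,\mu_s-\mu\rangle. \tag{16}$$
If $\Delta(\mu_k)=0$, the manager keeps this price forever. Otherwise put
$$v_k=\Delta(\mu_k)/|\Delta(\mu_k)|,\qquad K_{k+1}=\{u\in K_k:\langle v_k,\mu_k-u\rangle\ge0\}.$$
The set $K_{k+1}$ is non-empty, since it contains $\mu_k$.

Let $A_j$ attain $V_j(K_k,\mu_k)$, and put $w_j=\sqrt{v_k^\top A_jv_k}$. Note that $w_0\le2=2\delta_0$. The *level* $j_k$ of the trial is the least $j\in\{1,\dots,k\}$ with $w_j>2\delta_j$. If there is no such $j$, put $j_k=k$. Finally, let $a_k=8^{j_k}/3200$.

**Lemma 2.** *For all $j,k\ge1$ and $u\in K_{k+1}$,*
$$\#\{s\le k:j_s=j\}\le1400\,d\,2^j,\qquad \sum_{s\le k:\ j_s=j}\langle v_s,\mu_s-u\rangle\le44800\,d\,8^{-j}. \tag{17}$$

*Proof.* Let $\phi_k=\Phi_k(\mu_k)$, and write $j=j_k$. For $K'\in\{K_k,K_{k+1}\}$ and $\mu'\in K'$ put $x=\langle v_k,\mu_k-\mu'\rangle$ and
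$$\Omega(K',\mu')=\phi_k-V(K',\mu')-\sum_{s<k}a_s\langle v_s,\mu_s-\mu'\rangle .$$
For each $i\ge0$ apply Lemma 1 with $C=K_k+\delta_i\mathbb B$ and $v=v_k$ to the ellipsoids attaining $V_i(K_k,\mu_k)$ and $V_i(K',\mu')$. Denote the corresponding quantities by $w_i,w_i',\zeta_i$. Since $\Phi_k((\mu_k+\mu')/2)\le\phi_k$, we obtain
$$\Omega(K',\mu')\ge\sum_{i=0}^\infty2^{1-i}\ln\Big(1+\frac{\zeta_i^2}{8w_iw_i'}\Big)\ge0. \tag{18}$$

(i) *The effect of the cut.* Suppose that $w_j>2\delta_j$ and $K'=K_{k+1}$. The set $K_{k+1}+\delta_j\mathbb B$ lies in the half-space $\langle v_k,u-\mu_k\rangle\le\delta_j$. Hence
$$w_j'\le x+\delta_j\le\zeta_j+w_j/2 .$$
Together with $w_j\le w_j'+\zeta_j$, this gives $w_j\le4\zeta_j$ and $w_j'\le3\zeta_j$. By (18),
$$\Omega(K_{k+1},\mu')\ge2^{1-j}\ln(97/96)\ge2^{-j}/50. \tag{19}$$

(ii) *The effect of moving the center.* By the definition of the level, $w_{j-1}\le2\delta_{j-1}$. Let $K'=K_k$ and $x=2\delta_{j-1}$. Then $w_{j-1}\le\zeta_{j-1}$ and $w_{j-1}'\le2\zeta_{j-1}$, so (18) gives $\Omega(K_k,\mu')\ge2^{-j}/50$. The function $\Omega(K_k,\cdot)$ is convex and vanishes at $\mu_k$. Consequently, for $\mu'\in K_{k+1}$ with $\bar x:=x/(2\delta_{j-1})\ge1$,
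$$\Omega(K_{k+1},\mu')\ge\Omega(K_k,\mu')\ge2^{-j}\bar x/50. \tag{20}$$

(iii) *Summation.* For $\mu'\in K_{k+1}$ the choice of $a_k$ gives
$$\Phi_{k+1}(\mu')=\phi_k-\Omega(K_{k+1},\mu')+2^{-j}\bar x/100 .$$
If $w_j>2\delta_j$, this is at most $\phi_k-2^{-j}/100$ by (19) and (20). Otherwise $j=k$, and it is at most $\phi_k+2^{-k}/100$ by (18) and (20). In both cases
$$\phi_{k+1}\le\phi_k-2^{-j_k}/100+2^{-k}/50 .$$
Sum over the trials and use $\Phi_{k+1}(u)\le\phi_{k+1}$. For $u\in K_{k+1}$ we get
$$\frac1{100}\sum_{s\le k}2^{-j_s}+\sum_{s\le k}a_s\langle v_s,\mu_s-u\rangle\le20d\ln2+\frac1{50}\le14d .$$
Every term on the left is non-negative, and (17) follows. $\square$

The second bound in (17) decreases much faster than the first one grows. This allows us to cancel the trials of high levels in small groups.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every norm on $\mathbb R^d$ and every $R>0$ there is a deterministic pricing rule, depending only on the norm and $R$, such that*
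$$\mathcal E_T\le CdM,\qquad T\ge1,$$
*for every firm satisfying Assumptions 1–3 and (3).*

*Proof.* Introduce the affine functions
$$\ell_s(u)=\langle\Delta(\mu_s),\mu_s-u\rangle,\qquad L_T(u)=\sum_{t=1}^T\langle\Delta_t,\lambda_t-u\rangle .$$
Each announcement of $\mu_s$, whether a trial or a repetition, adds $\ell_s$ to $L_T$. We have $L_T(u)=L_T(\lambda^*)+\langle S_T,\lambda^*-u\rangle$, and $\mathbb B$ contains the ball of radius $R=1/2$ around $\lambda^*$. By (4),
$$R\,\mathcal E_T\le\max_{u\in\mathbb B}L_T(u). \tag{21}$$
It suffices to keep this maximum within $O(dM)$.

(1) *Groups.* Split the trials of level $j$, in order of appearance, into groups of size $\lceil2^{-j}d\rceil$. At any time the incomplete groups contain at most $\sum_{j\ge1}2^{-j}d=d$ trials. By Lemma 2, at most $1400\cdot4^j$ groups of level $j$ are ever completed.

Suppose that trial $k$ completes a group $I$ of level $j$, and put $H_I=\sum_{s\in I}\ell_s$. The set $K_{k+1}$ consists of the points of $\mathbb B$ at which $\ell_1,\dots,\ell_k$ are non-negative. The minimax theorem and Lemma 2 give
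$$\inf_{r\in\mathbb R_+^k}\max_{u\in\mathbb B}\Big(H_I(u)+\sum_{s\le k}r_s\ell_s(u)\Big)=\max_{u\in K_{k+1}}H_I(u)\le44800\,dM\,8^{-j}.$$
The manager chooses $r$ attaining the infimum to within $2^{-k}|\Delta(\mu_k)|$, and puts $H_I'=\sum_sr_s\ell_s$. Summing over all completed groups, we get
$$\sum_I\max_{\mathbb B}(H_I+H_I')\le M+\sum_{j\ge1}1400\cdot4^j\cdot44800\,dM\,8^{-j}\le C_1dM \tag{22}$$
with an absolute constant $C_1$. All these maxima are non-negative, since $\ell_s(\lambda^*)\ge0$.

(2) *Repetitions.* The coefficients of $H_I'$ need not be integers. So the manager keeps a *debt* $P$, initially zero. It is a non-negative combination of the $\ell_s$ whose coefficients sum to at most $d+1$.

Affine functions on $\mathbb R^d$ form a space of dimension $d+1$. When a group $I$ is completed, Carathéodory's theorem for cones gives a representation
$$P+H_I'=\sum_{s\in J}q_s\ell_s,\qquad q_s>0,\quad \#J\le d+1 .$$
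The manager now repeats each price $\mu_s$, $s\in J$, exactly $\lfloor q_s\rfloor$ times. The $i$-th repetition of $\mu_s$ receives the label $i/q_s\in(0,1]$, and the repetitions are made in non-decreasing order of their labels. The new debt is $\sum_{s\in J}(q_s-\lfloor q_s\rfloor)\ell_s$. After these finitely many rounds the manager makes the next trial. Repetitions do not enter (16), so Lemma 2 remains valid.

(3) *The estimate in every round.* Let $H_0$ be the sum of the $\ell_s$ over the incomplete groups. Whenever no series of repetitions is in progress, induction gives
$$L_T=\sum_{I\text{ completed}}(H_I+H_I')+H_0-P. \tag{23}$$

Now consider the series following a group $I$, and let $P$ be the debt at its start. Let $\vartheta$ be the label of the last repetition made, with $\vartheta=0$ before the first one. Each $\mu_s$, $s\in J$, has been repeated between $\vartheta q_s-1$ and $\vartheta q_s$ times. So the series has contributed $\vartheta(P+H_I')-P'$, where $P'$ is a non-negative combination with coefficients summing to at most $d+1$. Thus
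$$L_T=\sum_{I'\text{ earlier}}(H_{I'}+H_{I'}')+\vartheta(H_I+H_I')+\big[H_0+(1-\vartheta)(H_I-P)-P'\big]. \tag{24}$$

The absolute values of the coefficients in the square brackets sum to at most $2d+2(d+1)\le6d$. The same bound holds for $H_0-P$ in (23). Each $\ell_s$ is at most $2M$ in absolute value on $\mathbb B$. From (22)–(24) we obtain $\max_{\mathbb B}L_T\le(C_1+12)dM$ for every $T$, and (21) finishes the proof. $\square$

Strong convexity was used here only to ensure that equal prices give equal reactions. Theorem 3 therefore also holds for merely concave revenues and convex costs, if each division resolves ties in a fixed way. Note also that the inventory bound does not contain $R$, so overestimating $R$ affects only the bound for the regret.

Let $\mathcal V_p$ be the infimum, over randomized rules, of the supremum of $\mathsf E\|S_T\|_p$ over $\mathcal F_p$. Choose between the rules of Theorems 2 and 3 according to which bound is smaller. Together with Theorem 1 and (5), this gives the main result.

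**Theorem 4.** *Up to absolute constant factors,*
$$\mathcal V_1\asymp M\min\{T,\sqrt{dQ},d\}\qquad\text{if } dQ\ge1,$$
$$\mathcal V_2\asymp M\min\{\sqrt T,Q^{1/3}\}\qquad\text{if } Q\ge1\text{ and } d\ge\min\{T,Q^{2/3}\}.$$
*In each case a deterministic rule keeps both $\|S_t\|_p$ and $|\mathscr R_t|/R$ within this order for all $t\le T$.*

## 6 Conclusion

For a static firm with a known bound on the equilibrium prices, the average regret and imbalance can be reduced from the order $T^{-1/4}$ of [16] to $O(dMR/T)$ and $O(dM/T)$, with no dependence on strong convexity. Theorem 4 gives the exact order of the worst-case $\ell_1$ inventory for all $T$, $d$ and $Q\ge1/d$. It also gives the exact Euclidean order when $Q\ge1$ and there are sufficiently many commodities.

The results have the following limitations.

- **Few commodities in the Euclidean norm.** For large $T$ and $Q$, Theorems 1 and 3 only place $\mathcal V_2$ between the orders $M\sqrt d$ and $Md$.
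- **The constant $\varepsilon$.** The firms of Theorem 1 have a small $\varepsilon$ in Assumption 1. We did not determine the minimax inventory when $\varepsilon$ is bounded from below.
- **Random data.** Repetitions require reproducible reactions. In the i.i.d. model only our lower bounds apply.
- **Computation.** The rule (11) needs $O(d)$ operations per round. The rule of Theorem 3 solves auxiliary convex problems exactly and has a large constant $C$. We make no claim about its computational efficiency.
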